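# The critical parameter of the modified Liu-Storey conjugate gradient method under the weak Wolfe-Powell line search

Claude

*Autonomous unpublished manuscript*

**Abstract:** The modified Liu-Storey formula of Cao and Wang contains a parameter $\mu>1$. We determine its effect under the weak Wolfe-Powell line search, for nonconvex functions with a Lipschitz gradient and a bounded level set. Global convergence is guaranteed if and only if $\mu\geqslant2$. For $1<\mu<2$ the method can cycle on a $C^\infty$ function of three variables, although every direction is a descent direction. For $\mu\geqslant 2$ and small $\varepsilon$, the worst-case number of iterations needed to reach $\|g_k\|\leqslant\varepsilon$ has exact order $\varepsilon^{-3}/(\min\{\mu-2,1\}+\varepsilon^2)$. In particular, at $\mu=2$ the method converges without a uniform sufficient descent constant, and the order jumps from $\varepsilon^{-3}$ to $\varepsilon^{-5}$. The worst case is taken over all admissible steps and is attained in dimension 14.

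**Key words:** unconstrained optimization; conjugate gradient method; WWP line search; global convergence; iteration complexity

## 0 Introduction

Let $f:\mathbf R^n\to\mathbf R$ have gradient $g$, and write $g_k=g(x_k)$. A conjugate gradient method for minimizing $f$ takes the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k. \tag{0.1}$$

Fix $0<\delta<\sigma<1$. The weak Wolfe-Powell (WWP) line search accepts any $\alpha_k>0$ with

$$f(x_{k+1})-f(x_k)\leqslant\delta\alpha_kg_k^{\mathrm T}d_k, \tag{0.2}$$

$$g_{k+1}^{\mathrm T}d_k\geqslant\sigma g_k^{\mathrm T}d_k. \tag{0.3}$$

The strong (SWP) search also requires $g_{k+1}^{\mathrm T}d_k\leqslant-\sigma g_k^{\mathrm T}d_k$.

Cao and Wang [1] introduced the modified Liu-Storey (MLS) formula

$$\beta_{k+1}^{MLS}=\frac{g_{k+1}^{\mathrm T}\left(g_{k+1}-\frac{\|g_{k+1}\|}{\|g_k\|}g_k\right)}{\mu|g_{k+1}^{\mathrm T}d_k|-g_k^{\mathrm T}d_k},\qquad \mu>1. \tag{0.4}$$

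Its numerator is due to Wei, Yao and Liu [2], and a similar term in the denominator appears in [3]. Sufficient descent and global convergence are stated in [1] for both line searches and all $\mu>1$, but the descent proof uses the SWP inequality. The experiments there use $\mu=2$, and the choice of $\mu$ is left for further study.

Under SWP, the term containing $\mu$ is not needed for the descent estimate in [1]. Under WWP, it is the only protection against a step that overshoots. We therefore ask how large $\mu$ must be under WWP, and what it costs to use the smallest safe value. The answer is that $\mu=2$ is exactly critical. In particular, the WWP statements of [1] are false for $1<\mu<2$.

We recall the closest earlier work. Gilbert and Nocedal [4] proved convergence under WWP for nonnegative formulas with Property(\*), assuming sufficient descent. Their theorem covers (0.4) for $\mu>2$, so convergence in that range is not new. It states no iteration bound and does not apply at $\mu=2$. Dai et al. [5] removed the sufficient descent hypothesis under SWP. For the Fletcher-Reeves method, descent alone suffices even under WWP when the level set is bounded; see [6, Section 1] for this result, and [6] for its failure in vector optimization. Theorem 3.1 below shows that descent alone does not suffice for MLS.

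Nonconvex iteration bounds are known for conjugate gradient methods with restarts or safeguards [7, 8]. Worst-case rates for exact searches on strongly convex functions are studied in [9]. We know of no previous iteration bound for (0.4).

Our upper bound follows the idea of [4] that bounded iterates force the directions to turn. The new point is that, at $\mu=2$, a turn through the angle $a$ forces a decrease of order only $a^3$. Our examples belong to the tradition of Powell's cycles [10] and of the Whitney-extension construction of Mascarenhas [11]. One of them starts with the angle-halving orbit of Diao [12].

Section 1 gives the algorithm and a geometric form of one iteration. Section 2 proves convergence and the iteration bound for $\mu\geqslant2$. Section 3 shows that both the threshold and the bound are sharp.

## 1 The modified Liu-Storey method

**Algorithm**

Step 0 Choose $x_1$, $\mu>1$ and $\varepsilon\geqslant0$. Put $d_1=-g_1$ and $k=1$.

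Step 1 If $\|g_k\|\leqslant\varepsilon$, stop.

Step 2 Take any $\alpha_k>0$ satisfying (0.2) and (0.3).

Step 3 Form $x_{k+1}$ and $d_{k+1}$ from (0.1) and (0.4). Increase $k$ by one and return to Step 1.

A sequence produced in this way is called a *run*.

**Assumption**

(i) The set $\Omega=\{x:f(x)\leqslant f(x_1)\}$ has diameter at most $D$, and $f(x_1)-\inf f\leqslant\Delta$.

(ii) $f\in C^1(\mathbf R^n)$, and $\|g(x)-g(y)\|\leqslant L\|x-y\|$ for $x,y\in\Omega$.

Under the Assumption, Step 2 can be carried out whenever $g_k^{\mathrm T}d_k<0$. We use the notation

$$u_k=\frac{g_k}{\|g_k\|},\quad e_k=\frac{d_k}{\|d_k\|},\quad \ell_k=\|x_{k+1}-x_k\|,\quad c_k=-u_k^{\mathrm T}e_k,\quad p_k=\|g_k\|c_k,$$

$$a_k=u_{k+1}^{\mathrm T}e_k,\qquad w_k=1-u_{k+1}^{\mathrm T}u_k\in[0,2].$$

Since $(u_{k+1}+u_k)^{\mathrm T}e_k=a_k-c_k$, we have

$$2-w_k=\tfrac12\|u_{k+1}+u_k\|^2\geqslant\tfrac12(a_k-c_k)^2. \tag{1.1}$$

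**Lemma 1.1** Suppose that $p_k>0$ and $g_{k+1}\neq0$. Put $B_k=p_k/\|g_{k+1}\|+\mu|a_k|$ and $M_k=B_k-w_ka_k$. Then

$$d_{k+1}=\frac{\|g_{k+1}\|}{B_k}\Big[w_k(e_k-a_ku_{k+1})-M_ku_{k+1}\Big]. \tag{1.2}$$

Hence $-g_{k+1}^{\mathrm T}d_{k+1}=\|g_{k+1}\|^2M_k/B_k$. If $M_k>0$, then

$$1/c_{k+1}\leqslant1+w_k/M_k. \tag{1.3}$$

**Proof** Formula (0.4) gives $\beta_{k+1}d_k=\|g_{k+1}\|w_ke_k/B_k$, which is equivalent to (1.2). The vector $e_k-a_ku_{k+1}$ is orthogonal to $u_{k+1}$ and has norm at most 1. The other claims follow. ∎

Thus $d_{k+1}$ depends only on $g_k$, $g_{k+1}$ and $e_k$. The examples use the following special case.

**Lemma 1.2** Let $\|g_k\|=1$ and $c_k=\sin\phi_k>0$. Let $g_{k+1}=\sin\psi\,e_k+\cos\psi\,q$, where $q\perp e_k$ is a unit vector and $0\leqslant\psi<\pi/2$. Suppose that $w_k>0$ and that $\phi_{k+1}\in(0,\pi/2)$ satisfies

$$w_k\cos\psi\tan\phi_{k+1}=\sin\phi_k+(\mu-w_k)\sin\psi. \tag{1.4}$$

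Then (0.3) holds, $c_{k+1}=\sin\phi_{k+1}$, and

$$e_{k+1}=\cos(\psi+\phi_{k+1})\,e_k-\sin(\psi+\phi_{k+1})\,q.$$

**Proof** We have $a_k=\sin\psi\geqslant0$, which gives (0.3). The right side of (1.4) is $M_k$, and $e_k-a_ku_{k+1}=\cos\psi(\cos\psi\,e_k-\sin\psi\,q)$. Substitute these into (1.2). ∎

## 2 Convergence analysis of the Algorithm

We begin with descent.

**Theorem 2.1** If $\mu\geqslant2$, every $d_k$ with $g_k\ne0$ is a descent direction, and $g_k^{\mathrm T}d_k\leqslant-(1-2/\mu)\|g_k\|^2$. If $\mu=2$, there is no $c>0$ independent of $f$ such that $g_k^{\mathrm T}d_k\leqslant-c\|g_k\|^2$ in all runs. If $\mu<2$, then $d_2$ can be an ascent direction.

**Proof** Let $\mu\geqslant2$ and $p_k>0$. Then

$$M_k\geqslant p_k/\|g_{k+1}\|+(\mu-w_k)|a_k|\geqslant p_k/\|g_{k+1}\|>0. \tag{2.1}$$

Also $M_k\geqslant B_k-2|a_k|\geqslant(1-2/\mu)B_k$. The first claim follows by induction.

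For the other claims, take $t>0$ and a smooth $f:\mathbf R\to\mathbf R$, equal to $x^2$ for large $|x|$, with

$$f(0)=1,\quad f'(0)=-1,\quad f(1)=0,\quad f'(1)=t.$$

From $x_1=0$ the step $\alpha_1=1$ is admissible, and $M_1/B_1=(1+(\mu-2)t)/(1+\mu t)$. Let $t\to\infty$. ∎

In the next two lemmas we suppose that the Assumption holds, that $\mu\geqslant2$, and that $\|g_k\|>\varepsilon>0$ for $1\leqslant k\leqslant N+1$, where $N\geqslant1$. Set

$$K=\frac{L\Delta}{\varepsilon^2},\quad m=\frac{LD}{\varepsilon},\quad \nu=\min\{\mu-2,1\},\quad \lambda=\frac{1-\sigma}8,\quad z_k=\min\Big\{1,\frac{p_k}\varepsilon\Big\}\geqslant c_k.$$

Call a step $k\leqslant N$ *long* if $L\ell_k\geqslant\lambda\varepsilon$, and *short* otherwise.

**Lemma 2.1** The first step is long, at least $N/2$ steps are long, and

$$S:=\sum_{k=1}^{N+1}z_k\leqslant\frac{3K}{\delta\lambda}.$$

**Proof** Conditions (0.2), (0.3) and the Assumption give

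$$\delta\sum_{k\leqslant N}p_k\ell_k\leqslant\Delta,\qquad(1-\sigma)p_k\leqslant L\ell_k,\qquad 2\varepsilon^2w_k\leqslant\|g_{k+1}-g_k\|^2\leqslant L^2\ell_k^2.$$

So a short step has $z_k<1/8$ and $w_k<1/8$. Since $z_1=1$, the first step is long.

By (1.3) and (2.1), $1/p_{k+1}\leqslant1/\varepsilon+w_k/p_k$. Hence $z_{k+1}\geqslant z_k/(z_k+w_k)$. This gives $z_{k+1}\geqslant z_k/3$ at every step and $z_{k+1}\geqslant4z_k$ at a short step. As $z_{N+1}\leqslant z_1$, short steps cannot outnumber long ones.

The sum of $z_k$ over long steps is at most $\sum Lp_k\ell_k/(\lambda\varepsilon^2)\leqslant K/(\delta\lambda)$. In particular $K/(\delta\lambda)\geqslant1$. The sum over short steps is at most $S/4$. Therefore $S\leqslant K/(\delta\lambda)+S/4+1$, and the bound follows. ∎

The next lemma replaces sufficient descent.

**Lemma 2.2** For $k\leqslant N$,

$$\|e_{k+1}-e_k\|\leqslant2(|a_k|+c_{k+1}),\qquad \nu|a_k|+\tfrac18|a_k|^3\leqslant4(c_k+c_{k+1}).$$

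**Proof** The first inequality is trivial if $|a_k|=1$. Otherwise let $v$ be the unit vector along $e_k-a_ku_{k+1}$. By (1.2),

$$e_k=a_ku_{k+1}+\sqrt{1-a_k^2}\,v,\qquad e_{k+1}=-c_{k+1}u_{k+1}+\sqrt{1-c_{k+1}^2}\,v.$$

Thus $\|e_k-v\|\leqslant2|a_k|$ and $\|e_{k+1}-v\|\leqslant2c_{k+1}$.

Now put $h=\nu|a_k|+|a_k|^3/8\leqslant\frac98|a_k|$. If $|a_k|\leqslant2c_k$, then $h\leqslant4c_k$. If $|a_k|>2c_k$, then (1.1) gives $2-w_k\geqslant a_k^2/8$, so $M_k\geqslant h>0$ by (2.1). Then (1.3) yields $c_{k+1}\geqslant h/(h+2)\geqslant h/4$. ∎

**Theorem 2.2** Suppose that the Assumption holds and $\mu\geqslant2$. If $\|g_k\|>\varepsilon>0$ for $1\leqslant k\leqslant N+1$, then $N\leqslant C\Phi$, where $C$ depends only on $\delta,\sigma$ and

$$\Phi=\frac{L\Delta}{\varepsilon^2}\cdot\frac{LD/\varepsilon}{\min\{\mu-2,1\}+(\varepsilon/LD)^2}. \tag{2.2}$$

Consequently, a run with $\varepsilon=0$ either stops at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$.

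**Proof** We may assume $N\geqslant1$. Summation by parts gives a form of Fáry's inequality between length and total turning [13]:

$$\sum_{k=1}^N\ell_k=e_N^{\mathrm T}(x_{N+1}-x_1)+\sum_{k=1}^{N-1}(e_k-e_{k+1})^{\mathrm T}(x_{k+1}-x_1)\leqslant D\Big(1+\sum_{k=1}^{N-1}\|e_{k+1}-e_k\|\Big).$$

By the two lemmas and $S\geqslant1$,

$$\frac{N\lambda}{2m}\leqslant3S+2\sum_{k=1}^N|a_k|. \tag{2.3}$$

Put $\eta=\lambda/(8m)$. The first step is long and $\ell_1\leqslant D$, so $\eta\leqslant1/8$. Either $|a_k|\leqslant\eta$, or Lemma 2.2 gives $|a_k|(\nu+\eta^2/8)\leqslant4(c_k+c_{k+1})$. Hence

$$\sum_{k=1}^N|a_k|\leqslant N\eta+\frac{8S}{\nu+\eta^2/8}.$$

Insert this into (2.3) and use $\nu+\eta^2/8\leqslant2$. We obtain

$$\frac{N\lambda}{4m}\leqslant\frac{22S}{\nu+\eta^2/8}.$$

Lemma 2.1 now gives $N\leqslant CKm/(\nu+m^{-2})=C\Phi$. It follows that no infinite run has $\inf_k\|g_k\|>0$, which proves the last claim. ∎

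**Remark** Under SWP we have $|a_k|\leqslant z_k$, so (2.3) gives $N\leqslant CKm$ for every $\mu\geqslant2$. The slowdown at $\mu=2$ is therefore caused by the overshooting that WWP permits.

## 3 Worst-case examples

Both examples have $f(x_k)-f(x_{k+1})\geqslant-\alpha_kg_k^{\mathrm T}d_k$ and $g_{k+1}^{\mathrm T}d_k\geqslant0$. They are therefore valid for every choice of $\delta$ and $\sigma$.

**Theorem 3.1** Let $1<\mu<2$. There is an $f\in C^\infty(\mathbf R^3)$, equal to $\|x\|^2$ for large $\|x\|$, with an infinite run such that $g_k^{\mathrm T}d_k<0$ and $\|g_k\|=1$ for all $k$.

Such an $f$ has a bounded Hessian and bounded level sets, so it satisfies the Assumption.

**Proof** *(a) A periodic rotation.* Choose $\psi,\chi\in(0,\pi/2)$ and an even integer $P\geqslant 4$ with

$$\cos\psi\cos\chi=\mu-1,\qquad\sin(\psi/2)\sin(\chi/2)=\sin(\pi/P).$$

This is possible because, along the curve defined by the first equation, $\sin(\psi/2)\sin(\chi/2)$ is positive, continuous, and tends to 0 as $\chi\to0$. Define the orthogonal matrices

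$$T(\tau)=\begin{pmatrix}\cos\tau&\sin\tau&0\\ \sin\tau\cos\chi&-\cos\tau\cos\chi&\sin\chi\\ -\sin\tau\sin\chi&\cos\tau\sin\chi&\cos\chi\end{pmatrix},\qquad T=T(\psi).$$

The determinant of $T$ is $-1$, and its trace is $1-4\sin^2(\pi/P)$. Its eigenvalues are therefore $-1$ and $\exp(\pm2\pi\mathrm i/P)$. Thus $T^P=I$, and $tT-I$ is invertible for $0\leqslant t\leqslant1$.

*(b) Directions and gradients.* We construct orthogonal matrices $U_k$ with columns $e_k,v_k,b_k$, and angles $\phi_k\in(0,\pi/2]$, such that

$$g_k=-\sin\phi_k\,e_k+\cos\phi_k\,v_k. \tag{3.1}$$

Start with $U_1=I$ and $\phi_1=\pi/2$. At stage $k$ put $q=-\cos\chi\,v_k+\sin\chi\,b_k$ and $g_{k+1}=\sin\psi\,e_k+\cos\psi\,q$. Then

$$w_k=1+\sin\psi\sin\phi_k+(\mu-1)\cos\phi_k,$$

and (1.4) becomes

$$\tan\phi_{k+1}=\frac{\cos\psi\sin\phi_k+\sin\psi\cos\chi\,(1-\cos\phi_k)}{w_k}>0.$$

Use this equation to define $\phi_{k+1}$, and put $U_{k+1}=U_kT(\psi+\phi_{k+1})$. Then (3.1) holds at $k+1$. By Lemma 1.2, $e_{k+1}$ is the MLS direction and is a descent direction.

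Since $1-\cos\phi_k\leqslant\sin^2\phi_k$,

$$\phi_{k+1}\leqslant\sin\phi_k\,\frac{\cos\psi+\sin\psi\sin\phi_k}{1+\sin\psi\sin\phi_k}\leqslant\varrho\,\phi_k,\qquad\varrho=\frac{\cos\psi+\sin\psi}{1+\sin\psi}<1.$$

The successive differences of $U_kT^{-k}$ are therefore $O(\varrho^k)$. Hence $U_k=QT^k+O(\varrho^k)$ for some orthogonal $Q$.

Let $E_1,E_2$ be the first two coordinate vectors, and let $y=(T-I)^{-1}E_1$. Define the $P$-periodic sequences

$$\bar e_k=QT^kE_1,\qquad\bar g_k=QT^kE_2,\qquad\bar x_k=QT^ky.$$

Then $e_k-\bar e_k$ and $g_k-\bar g_k$ are $O(\varrho^k)$, and $\bar x_{k+1}-\bar x_k=\bar e_k$. Since $TE_1\ne-E_1$, the vector $y$ has a nonzero component in the rotation plane of $T$. So $\bar x_1,\dots,\bar x_P$ are distinct.

Taking norms in $Ty=y+E_1$ gives $y_1=-1/2$. The first row of the same equation then gives $y_2=(1+\cos\psi)/(2\sin\psi)>0$.

*(c) Points and values.* Put $\ell_k=1+1/k$ and

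$$h_k=QT^k\int_0^1t^{k-1}(tT-I)^{-1}E_1\,dt,\qquad x_k=\bar x_k+h_k-\sum_{j\geqslant k}\ell_j(e_j-\bar e_j).$$

We have $h_{k+1}-h_k=\bar e_k/k$. Hence $x_{k+1}-x_k=\ell_ke_k$, and $x_k-\bar x_k=O(1/k)$.

Let $f_k=\bar g_k^{\mathrm T}(x_k-\bar x_k)$ and $\Gamma(t)=E_2^{\mathrm T}(tT-I)^{-1}E_1$. The function $\Gamma$ is continuous and $\Gamma(1)=y_2$, so

$$f_k-f_{k+1}=\int_0^1t^{k-1}(1-t)\Gamma(t)\,dt+O(\varrho^k)=\frac{y_2+o(1)}{k^2}.$$

Choose $R>0$ so that the closed balls of radius $2R$ about $\bar x_1,\dots,\bar x_P$ are disjoint. Put $r_k=y_2/(5k^2)$. Choose $k_0$ so that, for $k\geqslant k_0$,

$$f_k-f_{k+1}\geqslant\frac{y_2}{2k^2}\geqslant\ell_k\sin\phi_k,\qquad\|x_k-\bar x_k\|+r_k<R.$$

If $k_0\leqslant j<k$ and $j\equiv k\pmod P$, then $\|x_j-x_k\|\geqslant f_j-f_k>r_j+r_k$. So the balls with centers $x_k$ and radii $r_k$, $k\geqslant k_0$, are disjoint.

For $k=k_0-1,\dots,1$, redefine $x_k=x_{k+1}-\ell_ke_k$ and $f_k=f_{k+1}+\ell_k$. Here $\ell_k$ is taken so large that $x_k$ differs from all later points and lies outside the balls of radius $2R$. This does not change the directions.

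*(d) The function.* Let $\omega\in C^\infty(\mathbf R^3)$ be supported in the unit ball and equal to 1 near the origin. On the ball of radius $2R$ about $\bar x_j$, consider

$$\bar g_j^{\mathrm T}(x-\bar x_j)+\sum_{k\geqslant k_0,\ k\equiv j\ (\mathrm{mod}\ P)}\omega\Big(\frac{x-x_k}{r_k}\Big)(g_k-\bar g_k)^{\mathrm T}(x-x_k).$$

The derivatives of order $s$ of the $k$th term are $O(k^{2s}\varrho^k)$, so this function is $C^\infty$. It has value $f_k$ and gradient $g_k$ at each of the points $x_k$ in the ball.

Near $x_k$ with $k<k_0$, use $f_k+g_k^{\mathrm T}(x-x_k)$. Join these finitely many pieces to $\|x\|^2$ by cutoff functions, leaving them unchanged near the iterates. The resulting $f$ satisfies $f(x_k)-f(x_{k+1})\geqslant\ell_k\sin\phi_k=-\alpha_kg_k^{\mathrm T}d_k$, which gives (0.2). Condition (0.3) holds by Lemma 1.2. ∎

To attain (2.2), we make the iterates zigzag around a circle many times, while a slow drift in other coordinates keeps the laps apart. The drift is an explicit version of Assouad's embedding [14].

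**Lemma 3.1** For an integer $J\geqslant 2$, define $W=(W_0,W_1,W_2):\mathbf R\to\mathbf C^3$ by

$$W_l(t)=\sum_{0\leqslant j\leqslant J,\ j\equiv l\ (\mathrm{mod}\ 3)}2^j\exp(\mathrm it/4^j).$$

Then $\|W\|\leqslant2^{J+1}$ and $\|W'\|,\|W''\|\leqslant2$. Moreover,

$$\|W(t)-W(t')\|^2\geqslant|t-t'|/16\qquad\text{for }1\leqslant|t-t'|\leqslant4^J.$$

**Proof** The upper bounds follow by summing geometric series. For the lower bound, choose $j\leqslant J$ with $s=|t-t'|/4^j\in[1,4]$, and consider the component containing the $j$th term. That term changes by $2^j\cdot2\sin(s/2)$ in modulus. The earlier terms change by at most $2^j\cdot2/7$ in total, and the later terms by at most $2^js/7$.

The concave function $2\sin(s/2)-(2+s)/7$ exceeds $1/2$ at $s=1$ and at $s=4$. So the component changes by at least $2^{j-1}\geqslant|t-t'|^{1/2}/4$. ∎

We also need the Whitney-Glaeser extension theorem [15]. Let $E\subset\mathbf R^n$ be closed, and let $F:E\to\mathbf R$ and $G:E\to\mathbf R^n$ satisfy

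$$\|G(x)-G(y)\|\leqslant A\|x-y\|,\qquad|F(x)-F(y)-G(y)^{\mathrm T}(x-y)|\leqslant A\|x-y\|^2 \tag{3.2}$$

on $E$. Then $F$ has a $C^1$ extension to $\mathbf R^n$ whose gradient equals $G$ on $E$ and is $C(n)A$-Lipschitz.

**Lemma 3.2** There are absolute constants $J_0$ and $C_0\geqslant1$ with the following property. Let $\mu\geqslant2$, let $J\geqslant J_0$ be an integer, and let

$$\eta=2^{-J},\qquad1\leqslant\kappa\leqslant\eta^{-2},\qquad\theta=\min\{1,\nu+\eta^2\}.$$

Then some $F:\mathbf R^{14}\to\mathbf R$ has a globally $C_0$-Lipschitz gradient, satisfies Assumption (i) with $D=C_0/\eta$ and $\Delta=C_0\kappa$, and admits a run of at least $\kappa/(\eta\theta)$ steps whose gradients all have norm 1.

**Proof** All constants in this proof are absolute, and $J_0$ is taken large. We index the run by $k=-J,\dots,N$, where $N=\lfloor\kappa/(\eta\theta)\rfloor$.

*(a) The points.* Put

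$$t_k=\begin{cases}\pi\eta\,2^{-k-2},&-J\leqslant k\leqslant-1,\\4\eta,&k\geqslant0\text{ even},\\3\eta,&k\geqslant0\text{ odd}.\end{cases}$$

Define $\Theta_k\in\mathbf R$ and $\xi_k\in\mathbf C$ by $\Theta_0=0$, $\xi_0=0$ and

$$\Theta_{k+1}-\Theta_k=(-1)^kt_k,\qquad\xi_{k+1}-\xi_k=\exp(\mathrm i\Theta_k).$$

Let $\rho(s)=\sqrt{1+\max\{s,0\}^2}-1$ and $\rho_k=\rho((k-1)\eta)$. Set

$$\zeta_k=\big(W(\rho_k),W(\theta\rho_k)\big),\qquad x_k=(\xi_k,\zeta_k)\in\mathbf C^7=\mathbf R^{14}.$$

For $k\geqslant0$ we have $\Theta_{k+2}=\Theta_k+\eta$. Summing a geometric series gives $|\xi_k|=O(1/\eta)$. Together with Lemma 3.1, this gives $\|x_k\|=O(1/\eta)$.

The sequence $\zeta_k$ is constant for $k\leqslant1$. Both $\rho$ and $\rho'$ are 1-Lipschitz, so the first differences of $\zeta_k$ are $O(\eta)$ and its second differences are $O(\eta^2)$. Hence $\ell_k=1+O(\eta^2)$. With $e_k=(x_{k+1}-x_k)/\ell_k$,

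$$e_{k+1}-e_k=(-1)^kt_k\big(\mathrm i\exp(\mathrm i\Theta_k),0\big)+O(\eta^2)\qquad(k\geqslant-1).$$

Write $e_{k+1}=\cos\tau_k\,e_k-\sin\tau_k\,q_k$, where $\tau_k\in(0,\pi)$ and $q_k\perp e_k$ is a unit vector. Then

$$\tau_k=t_k+O(\eta^2),\qquad q_k=(-1)^{k+1}\big(\mathrm i\exp(\mathrm i\Theta_k),0\big)+O(\eta).$$

For $k\leqslant-1$ both error terms vanish. In particular, $q_k+q_{k-1}=O(\eta)$ for $k\geqslant0$.

*(b) The gradients.* Put $g_{-J}=-e_{-J}$ and $\phi_{-J}=\pi/2$. We shall choose $\phi_{k+1}\in(0,\tau_k]$ and set

$$g_{k+1}=\sin(\tau_k-\phi_{k+1})\,e_k+\cos(\tau_k-\phi_{k+1})\,q_k. \tag{3.3}$$

By Lemma 1.2, the $e_k$ are the MLS directions provided that (1.4) holds with $\psi=\tau_k-\phi_{k+1}$.

For $k\leqslant-1$ take $\phi_{k+1}=\tau_k=\phi_k/2$; this is the orbit of [12]. Then $\psi=0$ and $w_k=1+\cos\phi_k$, so (1.4) is the half-angle identity.

Now let $k\geqslant0$. For any trial value $\phi\in[0,\tau_k]$ of $\phi_{k+1}$, formula (3.3) gives $g_{k+1}+g_k=O(\eta)$. By (1.1), the corresponding value $w(\phi)$ of $w_k$ satisfies $0\leqslant2-w(\phi)=O(\eta^2)$. Consider the continuous function

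$$H(\phi)=w(\phi)\cos(\tau_k-\phi)\tan\phi-\sin\phi_k-(\mu-w(\phi))\sin(\tau_k-\phi).$$

Since $\mu\geqslant2$, we have $H(0)<0$. Since $\phi_k\leqslant\tau_{k-1}$, we have $H(\tau_k)\geqslant6\eta-4\eta-O(\eta^2)>0$. Take $\phi_{k+1}$ to be a zero of $H$ in $(0,\tau_k)$.

If $\mu\leqslant3$, the equation $H(\phi_{k+1})=0$ implies

$$\phi_{k+1}\leqslant\tfrac23\phi_k+O(\eta\theta).$$

If $\mu>3$, the same inequality holds because $\theta=1$ and $\phi_{k+1}\leqslant5\eta$. Thus $\phi_k\leqslant2\eta(2/3)^k+O(\eta\theta)$ for $k\geqslant0$. Also $\sum_{k\leqslant0}\phi_k\leqslant\pi$.

Define $F_{-J}=0$ and $F_{k+1}=F_k-\ell_k\sin\phi_k$. These values satisfy (0.2), and

$$0\leqslant F_j-F_k\leqslant C\big(1+\eta\theta(k-j)\big)\qquad(j<k). \tag{3.4}$$

*(c) Separation.* We claim that, for an absolute $c>0$,

$$\|x_k-x_j\|^2\geqslant c\big(1+\eta\theta(k-j)\big)\qquad(-J\leqslant j<k\leqslant N). \tag{3.5}$$

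The headings $\Theta_l$ with $l\leqslant0$ lie in an interval of length $\pi/4$. For $l\geqslant0$ we have $0\leqslant\Theta_l-l\eta/2\leqslant4\eta$.

Suppose first that $k-j\leqslant3/\eta$. Then $\Theta_j,\dots,\Theta_{k-1}$ lie in an interval of length $\pi/4+3/2+4\eta<2.4$. Hence $|\xi_k-\xi_j|\geqslant(k-j)\cos1.2\geqslant1/3$, which proves (3.5) in this case.

Suppose next that $k-j>3/\eta$. Since $J+1\leqslant1/\eta$,

$$s:=\eta\big(k-1-\max\{j-1,0\}\big)\geqslant\tfrac23\eta(k-j)>2.$$

Put $r=\rho_k-\rho_j$. By convexity of $\rho$,

$$r\geqslant\rho(s)\geqslant s/2\geqslant\eta(k-j)/3>1.$$

Also $\theta r\leqslant\theta\eta N\leqslant4^J$. If $\theta r\geqslant1$, apply Lemma 3.1 to the second block of $\zeta$. Otherwise $r\leqslant1/\theta\leqslant4^J$, and apply it to the first block. In both cases $\|\zeta_k-\zeta_j\|^2\geqslant\max\{1,\theta r\}/16$. This proves (3.5).

*(d) The function.* Let $X=\{x_{-J},\dots,x_N\}$ and $Y=\{x:\operatorname{dist}(x,X)\geqslant\sqrt\kappa\}$. Prescribe the value $F_k$ and gradient $g_k$ at $x_k$. Prescribe the value 1 and gradient 0 on $Y$.

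Inequalities (3.4) and (3.5), together with $\|g_k\|=1$, give (3.2) on $X$ with an absolute $A$. They also give $|F_k|=O(\kappa)$, so (3.2) holds between $X$ and $Y$. On $Y$ it is trivial. Let $F$ be the resulting extension.

The level set $\{F\leqslant0\}$ misses $Y$, so each of its points is within $\sqrt\kappa\leqslant1/\eta$ of some $x_k$. Its diameter is therefore $O(1/\eta)$. At such a point $F\geqslant F_k-\sqrt\kappa-O(\kappa)$, so $-\inf F=O(\kappa)$. The run has $N+J\geqslant\kappa/(\eta\theta)$ steps. ∎

**Theorem 3.2** There are absolute constants $\gamma_0,\gamma_1>0$ with the following property. Let $\mu\geqslant2$, $\Delta\leqslant LD^2$ and $0<\varepsilon\leqslant\sqrt{\gamma_0L\Delta}$. Then some $f:\mathbf R^{14}\to\mathbf R$ satisfies the Assumption, has a globally $L$-Lipschitz gradient, and admits a run with

$$\|g_k\|=2\varepsilon\quad(1\leqslant k\leqslant N+1),\qquad N\geqslant\gamma_1\Phi.$$

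The condition $\Delta\leqslant LD^2$ loses nothing for globally $L$-Lipschitz gradients, since then $f(x_1)-\inf f\leqslant LD^2/2$.

**Proof** We have $1/\gamma_0\leqslant K\leqslant m^2$. Let $J$ be the largest integer with $2^J\leqslant m/(2C_0^2)$, and put $\kappa=K/(16C_0^4)$. Then $\kappa\leqslant4^J$. If $\gamma_0$ is small enough, also $\kappa\geqslant1$ and $J\geqslant J_0$.

Take $F$ from Lemma 3.2, and put

$$h=2C_0\varepsilon/L,\qquad f(x)=2\varepsilon h\,F(x/h).$$

This scaling preserves (0.2), (0.3) and the directions given by (1.2). The gradients along the run have norm $2\varepsilon$, and $\nabla f$ is $L$-Lipschitz. The level set has diameter at most $hC_0/\eta\leqslant D$, and the initial gap is at most $2\varepsilon hC_0\kappa\leqslant\Delta$. Finally,

$$\frac\kappa{\eta\theta}\geqslant\gamma_1\frac{Km}{\nu+m^{-2}}=\gamma_1\Phi.\qquad∎$$

Tab. 1 collects the results.

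**Tab. 1** The MLS method with WWP steps, under the Assumption

| Parameter | Descent | Global convergence | Worst-case iterations |
|---|---|---|---|
| $1<\mu<2$ | can fail | can fail, even with descent | infinite |
| $\mu=2$ | holds, with no uniform constant | holds | $L^4D^3\Delta\,\varepsilon^{-5}$ |
| $2<\mu<3$ | sufficient | holds | $\min\{L^4D^3\Delta\,\varepsilon^{-5},\ L^2D\Delta\,\varepsilon^{-3}/(\mu-2)\}$ |
| $\mu\geqslant3$ | sufficient | holds | $L^2D\Delta\,\varepsilon^{-3}$ |

**Note** The last column assumes $\Delta\leqslant LD^2$ and small $\varepsilon$. Its finite entries are exact for $n\geqslant14$, up to factors depending only on $\delta$ and $\sigma$.

For $2<\mu<3$, the exponent changes from 5 to 3 when $\varepsilon$ falls below about $LD\sqrt{\mu-2}$. The value $\mu=3$ already gives the best worst-case order available in this family under WWP.

The lower bound allows every WWP step, and its function depends on $\varepsilon$. It does not assert that a particular line search code selects these steps. It remains open whether Theorem 3.1 has a planar analogue, and what the exact order at $\mu=2$ is in low dimensions.

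## [ References ]

[1] CAO W, WANG K R. Global convergence of a new conjugate gradient method for modified Liu-Storey formula[J]. J East China Normal Univ (Natural Science), 2010(1): 44-51.

[2] WEI Z X, YAO S W, LIU L Y. The convergence properties of some new conjugate gradient methods[J]. Appl Math Comput, 2006, 183: 1341-1350.

[3] WEI Z X, LI G Y, QI L Q. New nonlinear conjugate gradient formulas for large-scale unconstrained optimization problems[J]. Appl Math Comput, 2006, 179: 407-430.

[4] GILBERT J C, NOCEDAL J. Global convergence properties of conjugate gradient methods for optimization[J]. SIAM J Optim, 1992, 2: 21-42.

[5] DAI Y H, HAN J Y, LIU G H, SUN D F, YIN H X, YUAN Y X. Convergence properties of nonlinear conjugate gradient methods[J]. SIAM J Optim, 1999, 10: 345-358.

[6] LUCAMBIO PÉREZ L R, PRUDENTE L F. On the Fletcher-Reeves and Dai-Yuan conjugate gradient methods for vector optimization. arXiv:2611.37617, 2026.

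[7] CHAN-RENOUS-LEGOUBIN R, ROYER C W. A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression[J]. EURO J Comput Optim, 2022, 10: 100044.

[8] KIMIAEI M, BABAIE-KAFAKI S. Safeguarded learning-assisted nonlinear conjugate gradient methods. arXiv:2611.25707, 2026.

[9] DAS GUPTA S, FREUND R M, SUN X A, TAYLOR A. Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530, 2023.

[10] POWELL M J D. Nonconvex minimization calculations and the conjugate gradient method[M]//Lecture Notes in Mathematics 1066. Berlin: Springer, 1984: 122-141.

[11] MASCARENHAS W F. The divergence of the BFGS and Gauss Newton methods[J]. Math Program, 2014, 147: 253-276.

[12] DIAO R. Counterexamples for BFGS-type methods under arbitrary strong Wolfe constants. arXiv:2609.09686, 2026.

[13] FÁRY I. Sur certaines inégalités géométriques[J]. Acta Sci Math (Szeged), 1950, 12: 117-124.

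[14] ASSOUAD P. Plongements lipschitziens dans $\mathbf R^n$[J]. Bull Soc Math France, 1983, 111: 429-448.

[15] GLAESER G. Étude de quelques algèbres tayloriennes[J]. J Analyse Math, 1958, 6: 1-124.
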